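# Singular Spectrum Analysis of the Primes: Entanglement and the Communication Complexity of Primality

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting the $n$ binary digits of an integer into two groups turns the indicator function of the primes into a matrix. Its singular values determine the entanglement of the Prime state, the uniform superposition of all primes below $2^n$. The same matrix governs the communication needed to test primality. Numerical work has led to the conjecture that the entanglement entropy across the middle cut is asymptotic to $0.8861\ldots\cdot n/2$.

We disprove this conjecture by showing that the slope lies between $1/8$ and $7/8$, and we prove a volume law for every bipartition of the qubits. We also show that, as the allowed error tends to zero, testing primality across the middle cut takes $(1-o(1))\,n/2$ bits, or $(1-o(1))\,n/4$ qubits with shared entanglement. Both constants are optimal. Further consequences are linear lower bounds at error $1/3$ for every balanced partition and every fixed number of parties, and a time–space tradeoff for randomized primality tests.

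The proofs treat the primes as a time series and have three ingredients: (i) a band of the harmonics of the primes has a Page matrix whose operator norm is nearly that of noise; (ii) a tapered band has bounded mean absolute value; (iii) a two-stage variant has small higher-order autocorrelations. All results are unconditional.

## 1 Introduction

**Background.** The Page matrix of a time series lists consecutive segments of the series as its columns. A sum of a few harmonics has a Page matrix of low rank [1]. Alomar, Dahleh, Mann and Shah [3, Lemma A.2] showed that the $L\times L$ Page matrix of stable autoregressive noise has operator norm $O(\sqrt L)$ with high probability, although its entries are dependent. Their version of Singular Spectrum Analysis (SSA) rests on this contrast. Noise of small operator norm is almost orthogonal to every low-rank matrix, so a truncated singular value decomposition separates it from the harmonics.

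The Page matrix of the primes has been studied under another name. Latorre and Sierra [16] introduced the Prime state
$$|\mathbb P_n\rangle=\pi(2^n)^{-1/2}\sum_{p<2^n}|p\rangle ,$$
whose Schmidt coefficients are the normalized singular values of that matrix. García-Martín, Ribas, Carrazza, Latorre and Sierra [10, Eq. (28)] conjectured that its entropy across the middle cut is asymptotically
$$c_\pi\,\frac n2-1-\frac3{\pi^2},\qquad c_\pi=H(3/\pi^2)=0.8861\ldots, \tag{1}$$
where $H$ is the binary entropy function. They also suggested that the state is highly entangled across many, and perhaps all, bipartitions. The evidence is numerical or relies on the Hardy–Littlewood conjecture.

The same matrix is the communication matrix of primality. Strong lower bounds are known for models that never err. The practical primality tests are randomized, however, and we know of no linear lower bound for protocols with two-sided error, whether classical or quantum.

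This leaves three questions. (i) Is (1) true? (ii) Is the entropy of every set of at most half the qubits proportional to its size? (iii) Can randomness or entanglement substantially reduce the communication needed to test primality? We show that the answers are no, yes (up to an additive logarithm), and no. We use the contrast in [3] to prove lower bounds. If a series behaves like noise and still correlates with the primes, then the primes are far from every low-rank matrix.

**Setup.** Let $n\ge2$ and $N=2^n$, and let $P$ be the indicator of the primes on $\{0,\dots,N-1\}$. For a set $I$ of bit positions, let $D(I)$ be the set of integers whose nonzero bits lie in $I$. A nonempty proper subset $I\subset\{0,\dots,n-1\}$ is a *cut*, and its *size* is $m=\min(|I|,n-|I|)$. The cut is *contiguous* if $I=\{0,\dots,j-1\}$ for some $j$. The *middle cut* has $j=n/2$.

We write $\lg=\log_2$ and $e(x)=e^{2\pi ix}$. Inner products and norms of series are unnormalized sums over $0\le t<N$. The operator, Frobenius and trace norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The positive constants $c,C$ and all implied constants are absolute.

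**Goal.** For each cut we want to bound the entanglement entropy of $|\mathbb P_n\rangle$ and the bounded-error communication complexity of $P$.

**Contributions.**

*(a) The entropy conjecture is false.* Across the middle cut the entropy lies between $\frac18\cdot\frac n2$ and $\frac78\cdot\frac n2$, up to $O(\log n)$ (Theorem 4.1).

*(b) The trivial protocols are asymptotically optimal.* For a sufficiently small constant error, no protocol across the middle cut saves an $\varepsilon$ fraction of the cost of sending one party's entire input (Theorem 4.2).

*(c) Every cut is hard.* For any cut of size $m\ge C\log n$, the entropy and the randomized and quantum communication complexities are all $\Theta(m)$ (Theorem 4.3).

*(d) Stronger models.* We prove number-on-the-forehead lower bounds and a time–space tradeoff for general randomized branching programs (Theorems 4.4 and 4.5).

**Related Work.**

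*The Prime state.* The closest earlier papers are [10, 16]. From the Hardy–Littlewood conjecture they predict, for odd squarefree $q$, an eigenvalue close to $2/(\varphi(q)^2\log N)$ with multiplicity $\varphi(q)$. Our harmonics correspond to these eigenvalues, and the slope $7/8$ is the one that this model suggests. Our contribution is to prove inequalities for the actual state, using no information about prime pairs.

*Complexity of primality.* Allender, Saks and Shparlinski [2] showed that primality is not in $\mathrm{AC}^0[p]$. Shallit [24] and Dubbe [9] proved exponential lower bounds for automata that recognize the $n$-bit primes exactly. Pomerance, Sárközy and Stewart [22] bounded sumsets that consist entirely of primes, which is the type of estimate that controls nondeterministic protocols. Upper bounds for primes in dense sumsets appear in [5, 18]. Correlation estimates for the primes or the Möbius function against particular classes of digital functions appear in [8, 13, 19, 21]. A linear bound with two-sided error must handle arbitrary matrices of exponentially large rank, which these estimates do not cover.

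*Tools.* Truncated Ramanujan expansions underlie Selberg's sieve and are a standard model for the primes [11, 15]. Expanding a sieve cutoff as a Fourier integral is also standard [12, 14]. Proving a communication bound from a correlated matrix of small norm is the generalized discrepancy method [17, 23], and the multiparty estimate comes from [4]. The decomposition of branching programs in Appendix E follows [6, 7].

## 2 Model

**Page Representation.** We extend the Page matrix to arbitrary cuts.

**Definition 2.1 (Page matrix).** For a series $f$ and a cut $I$, let
$$\mathbf Z_I(f)=[f(x+x')]_{x\in D(I),\;x'\in D(I^c)} .$$

For $I=\{0,\dots,j-1\}$ this is the usual Page matrix with $L=2^j$ rows. A harmonic $t\mapsto e(\alpha t)$ has rank one across every cut.

**Harmonic Component.** Let $\mathcal Q$ be the set of odd squarefree positive integers. For an odd prime $p$ and for $q\in\mathcal Q$, put
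$$\xi_p(t)=\begin{cases}-1,&p\mid t,\\ 1/(p-1),&p\nmid t,\end{cases}\qquad
\xi_q(t)=\prod_{p\mid q}\xi_p(t)=\frac{\mu(q)}{\varphi(q)}\sum_{\substack{a\bmod q\\(a,q)=1}}e(at/q).$$
Thus $|\xi_q|\le1$. Each $\xi_p$ has mean zero, mean absolute value $2/p$ and mean square $1/(p-1)$.

**Definition 2.2 (Grouped series).** For a finitely supported $g:\mathcal Q\to[0,1]$, let
$$\psi_g(t)=2\cdot\mathbf 1_{t\text{ odd}}\sum_{q\in\mathcal Q}g(q)\xi_q(t),\qquad G(g)=\sum_{q\in\mathcal Q}\frac{g(q)}{\varphi(q)} .$$

We evaluate $G(g)$ with the classical estimate
$$2\sum_{q\in\mathcal Q,\;q\le X}\frac1{\varphi(q)}=\log X+O(1)\qquad(X\ge1). \tag{2}$$

**Model Implications.**

**Proposition 2.1.** *Let $g$ be supported on $[Q_1,Q]$, where $1\le Q_1\le Q\le N^{1/4}$, and let $G=G(g)$.*

1. *$\psi_g(p)=2G$ for all odd primes $p>Q$, and $\langle P,\psi_g\rangle=2G\pi(N)+O(Q^2)$.*
2. *$\|\psi_g\|_2^2\le 2G(N+2Q^2)$.*
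3. *$\mathbf Z_I(\psi_g)$ has rank at most $Q^2$ for every cut.*
4. *If $I$ is contiguous of size $m$ and $Q^2\le2^m$, then $\|\mathbf Z_I(\psi_g)\|_{\rm op}\le4n\sqrt N/Q_1$.*

Small denominators therefore form a low-rank signal, while large denominators act as noise. At the middle cut, a band with $Q_1$ close to $\sqrt L$ has operator norm close to $\sqrt L$, as the autoregressive noise in [3] does. By Part 1 the band still correlates with the primes.

## 3 Construction

We now choose the series that will be tested against $P$.

**Contiguous Case.** Let $Q=2^{m/2}$.

*Decomposition.* To study the top $r$ singular values, we use the signal $g=\mathbf 1_{[1,\sqrt r]}$ and the noise $g=\mathbf 1_{[n^2\sqrt r,\,Q]}$.

*Tapering.* A protocol approximates $P$ entry by entry, so the test series must also have small $\ell^1$ norm. For $0<\varepsilon\le1/2$ we use the triangular window
$$g_\varepsilon(q)=\max\Big\{0,\;1-\frac2\varepsilon\Big|\frac{\log q}{\log Q}-1+\frac\varepsilon2\Big|\Big\},$$
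which is supported on $[Q^{1-\varepsilon},Q]$.

**General Case.** Part 4 of Proposition 2.1 relies on the large sieve for intervals, which does not apply to scattered bits. For general cuts we build a series whose autocorrelations are small at all distinct lags. Given a number of parties $k\ge2$, set
$$J=2^k,\qquad h=\lfloor n/(k+1)\rfloor,\qquad z=2^{h/(6J)},\qquad y=z^{1/(4J)} .$$
We assume that
$$\log z\ge C_0J(k+\log n) \tag{3}$$
for a large absolute constant $C_0$. For fixed $k$, this holds for all large $n$.

*First stage.* Let $\rho=\psi_g$ with $g=\mathbf 1_{[1,y]}$. This low-rank series is large on the primes. By (2) and (3), $G=G(g)$ is large and $G\asymp n/(kJ^2)$.

*Second stage.* Let $\eta=\sum_{z<p\le z^2}\xi_p$, and define
$$\omega_1=\rho\,\eta,\qquad \omega_2=\rho^2\eta .$$
The factor $\eta$ equals a positive constant on all primes above $z^2$. It also has mean zero and a period coprime to that of $\rho$, and it makes the autocorrelations of both products small. We use $\omega_1$ for entropy and $\omega_2$ for communication.

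## 4 Results

We bound the following quantities.

**1. Entanglement.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf Z_I(P)$. The numbers $\lambda_i=\sigma_i^2/\pi(N)$ are the eigenvalues of the reduced density matrix of $|\mathbb P_n\rangle$. Put
$$W_I(r)=\sum_{i\le r}\lambda_i,\qquad \mathsf{Ent}(I)=-\sum_i\lambda_i\lg\lambda_i .$$

**2. Communication.** One party holds the bits in $I$ and the other holds the rest. They must announce $P(t)$, with error probability at most $\delta$ on every input. Let $\mathsf R_\delta(I)$ be the number of bits required with shared randomness, and $\mathsf Q^*_\delta(I)$ the number of qubits required with shared entanglement. Let $\operatorname{rank}_\delta(I)$ be the least rank of $\mathbf Z_I(A)$ over real series $A$ with $\|A-P\|_\infty\le\delta$. In the number-on-the-forehead model, the bits are partitioned into $I_1,\dots,I_k$, and party $i$ sees every bit outside $I_i$.

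**3. Time and space.** Let $w$ divide $n$, and regard the input as $d=n/w$ words of $w$ bits. A branching program is a directed acyclic graph in which each internal node reads one word and branches on its value, and each sink gives an answer. Its time is its depth, and its space is $\lg$ of its number of nodes. A randomized program is a distribution over programs that obey common time and space bounds.

### 4.1 Main Results

#### 4.1.1 Entanglement Across Contiguous Cuts

**Theorem 4.1 (Spectrum and entropy).** *Let $I$ be a contiguous cut of size $m$. For $1\le r\le2^m$,*
$$\frac{\lg r}{2n}-\frac Cn\;\le\;W_I(r)\;\le\;1-\frac{m-\lg r}{2n}+\frac{C\log n}n .$$
*Consequently*
$$\frac{m^2}{4n}-C\log n\;\le\;\mathsf{Ent}(I)\;\le\;m-\frac{m^2}{4n}+C\log n .$$

At the middle cut the upper bound is $\frac78\cdot\frac n2+O(\log n)$. Since $7/8<c_\pi$, conjecture (1) is false. Appendix B gives the proof.

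#### 4.1.2 Communication Across Contiguous Cuts

**Theorem 4.2 (Optimal constants).** *Let $I$ be a contiguous cut of size $m$. If $0<\varepsilon\le1/2$ and $\delta\le c\,\varepsilon^{3/2}m/n$, then*
$$\min\big\{\mathsf R_\delta(I),\ 2\mathsf Q^*_\delta(I),\ \lg\operatorname{rank}_\delta(I)\big\}\;\ge\;(1-\varepsilon)m-C\log n .$$

Sending the shorter input and announcing the answer costs $m+1$ bits, or $\lceil m/2\rceil+1$ qubits with superdense coding. At the middle cut these protocols are therefore optimal up to a factor $1+O(\delta^{2/3})$ and an additive $O(\log n)$. A polynomial of degree $\ell$ in the bits has Page rank at most $\sum_{i\le\ell}\binom mi$, so primality also has approximate degree $\Omega(n)$. Appendix C gives the proof.

#### 4.1.3 Arbitrary Partitions and Branching Programs

**Theorem 4.3 (Every cut).** *For every cut $I$ of size $m$,*
$$cm-C\log n\le\mathsf{Ent}(I)\le m,\qquad cm-C\log n\le\mathsf Q^*_{1/3}(I)\le\mathsf R_{1/3}(I)\le m+1 .$$

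The Prime state thus obeys a volume law under every arrangement of its qubits. Likewise, a randomized streaming primality test with a bounded number of passes needs $\Omega(n)$ bits of memory, in whatever fixed order it receives the digits.

**Theorem 4.4 (Many parties).** *Partition the bits into $k\ge2$ sets, each of size at least $n/(2k)$. Every randomized number-on-the-forehead protocol for $P$ with error at most $1/3$ uses at least $cn/(k^24^k)-C\log n$ bits.*

**Theorem 4.5 (Time–space tradeoff).** *Suppose a randomized branching program computes $P$ with error at most $1/3$, in time $T$ and space at most $S$, where $S\ge\max(w,\lg n)$. Then*
$$T+d\;\ge\;c\,d\,\min\{w,\ \lg(n/S)\}.$$

For example, with words of $\Theta(\log n)$ bits and memory $n^{0.99}$, a primality test must make $\Omega(d\log d)$ reads of its $d$ input words, even if it chooses them adaptively. Theorems 4.3 and 4.4 are proved in Appendix D, and Theorem 4.5 in Appendix E.

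## 5 Comparison with Experiments

We ran no new experiments. The computations reported in [10] for $20\le n\le30$ fit the line $0.88613\,(n/2)-1.304$. At $n=30$, the slopes $c_\pi$ and $7/8$ give values that differ by less than $0.17$ bits. A lower-order term of the size allowed by Theorem 4.1 can hide this difference, so the published data do not conflict with the theorem.

## 6 Discussion and Limitations

The proofs use little about the primes beyond their number and the fact that they have no small factors. This is why they need no unproved hypothesis. It also limits what they give.

First, we refute (1) but do not determine the true slope. We expect it to be $7/8$. Our harmonics account for one quarter of the squared norm of $P$, and a matching lower bound would require showing that the other three quarters are spread over $L^{1-o(1)}$ singular values.

Second, the optimal constants in Theorem 4.2 require small error. At error $1/3$ we obtain only the order of magnitude.

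Third, Theorem 4.4 becomes trivial as $k$ approaches $\frac12\lg n$, and Theorem 4.5 is superlinear only when the word size grows.

## A Norm and Correlation Bounds for the Test Series

Throughout the appendices we use Mertens' estimates and $\pi(N)=N/\log N+O(N/n^2)$. The symbol $\mathbb E$ denotes a uniform average unless stated otherwise.

### A.1 Key Lemmas

The first lemma controls the $\ell^1$ norm of a tapered band.

**Lemma A.1.** *For $3\le Q\le N$ and $0<\varepsilon\le1/2$, we have $\|\psi_{g_\varepsilon}\|_1\ll\varepsilon^{-1/2}N$.*

The second describes the two-stage series.

**Lemma A.2.** *Assume (3), and let $a\in\{1,2\}$.*

1. *$\langle P,\omega_a\rangle\ge(2G)^a\pi(N)/3$.*
2. *$\|\omega_1\|_2^2\le3GN$ and $\|\omega_2\|_1\le3GN$.*
3. *For every integer $j\ge0$ and all distinct integers $b_1,\dots,b_J\in[0,N)$,*
$$\Big|\mathbb E_{0\le s<2^h}\prod_{i=1}^J\omega_a(2^js+b_i)\Big|\le z^{-1/4}.$$

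The third converts these autocorrelations into a bound for any placement of the bits.

**Lemma A.3.** *Assume (3), and let $a\in\{1,2\}$. Let $I_1,\dots,I_k$ be disjoint sets of at least $m$ bit positions each. There are subsets $I_i'\subseteq I_i$ with the following property. Let $I_0'$ be the complement of their union, and for $u\in D(I_0')$ put*
$$B(u)=\mathbb E\prod_{v\in\{0,1\}^k}\omega_a\big(u+x_1^{v_1}+\dots+x_k^{v_k}\big),$$
*where the $x_i^0,x_i^1\in D(I_i')$ are independent and uniform. Then*
$$\beta:=\mathbb E_uB(u)\le z^{-1/4}+k\,2^{-m/2}\,\mathbb E_{t<N}|\omega_a(t)|^J .$$
*In particular,*
$$\beta^{1/4}\le n^C2^{-m/600}\ \text{ if }k=2,\qquad \beta\le2z^{-1/4}\ \text{ if }m\ge \frac n{2k}. \tag{4}$$

### A.2 Proof of Proposition 2.1

If $p>Q$ is prime, then $\xi_q(p)=1/\varphi(q)$ for every $q\in\mathcal Q$ with $q\le Q$. So $\psi_g(p)=2G$ when $p$ is also odd. There are $O(Q)$ other primes, and both $|\psi_g|$ and $2G$ are at most $2Q$. This proves Part 1.

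Write $\psi_g(t)=2\cdot\mathbf 1_{t\text{ odd}}\sum_\alpha c_\alpha e(\alpha t)$. Here $\alpha=a/q$ runs over the reduced fractions modulo one with $q\in\mathcal Q$ and $q\le Q$, and $c_\alpha=g(q)\mu(q)/\varphi(q)$. There are at most $Q^2$ such fractions, and the parity of $t$ depends on only one side of the cut. This proves Part 3.

The fractions are $Q^{-2}$-separated. Since their denominators are odd, multiplication by a power of two permutes them. Also $\sum|c_\alpha|^2\le G$. Writing $t=2t'+1$ and applying Lemma F.1 gives $\|\psi_g\|_2^2\le4(N/2+Q^2)G$, which is Part 2.

For a contiguous cut with $L$ rows,
$$\mathbf Z_I(\psi_g)=2\,\mathbf X\operatorname{diag}(c_\alpha)\,\mathbf Y^\top,\qquad \mathbf X_{i\alpha}=\mathbf 1_{i\text{ odd}}\,e(\alpha i),\quad \mathbf Y_{j\alpha}=e(\alpha Lj).$$
As $Q^2\le\min(L,N/L)$, Lemma F.1 gives $\|\mathbf X\|_{\rm op}^2\le2L$ and $\|\mathbf Y\|_{\rm op}^2\le2N/L$. Finally $q/\varphi(q)\le1+\lg q\le n$, so $|c_\alpha|\le n/Q_1$. This proves Part 4. ∎

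### A.3 Proof of Lemma A.1

**Step 1: Euler product.** Fourier inversion for the triangular window gives
$$g_\varepsilon(q)=\int_{\mathbb R}\gamma(\theta)\,q^{i\theta/\log Q}\,d\theta,\qquad|\gamma(\theta)|\ll\min\Big(\varepsilon,\frac1{\varepsilon\theta^2}\Big).$$
Put $\zeta_p=p^{i\theta/\log Q}$. Summing over all divisors $q$ of $\prod_{2<p\le Q}p$, we get
$$|\psi_{g_\varepsilon}(t)|\le2\int|\gamma(\theta)|\,E_\theta(t)\,d\theta,\qquad E_\theta(t)=\prod_{2<p\le Q}|1+\zeta_p\xi_p(t)| .$$

**Step 2: Mean of the product.** We have $E_\theta(t)=E_\theta(1)f(t)$, where
$$f(t)=\prod_{p\mid t,\ 2<p\le Q}\frac{|1-\zeta_p|}{|1+\zeta_p/(p-1)|}.$$
The function $f$ is multiplicative and is at most $4$ on prime powers. For $2<p\le Q$ we have $f(p)=|1-\zeta_p|+O(1/p)$, and $f(p)=1$ for all other primes. Moreover $E_\theta(1)\ll\exp(\sum_{p\le Q}\operatorname{Re}\zeta_p/p)$.

Let $u_p=|1-\zeta_p|$, so that $\operatorname{Re}\zeta_p=1-u_p^2/2$. Lemma F.2 gives
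$$\sum_{1\le t<N}E_\theta(t)\ll N\exp\Big(\sum_{p\le Q}\frac{u_p-u_p^2/2}p\Big).$$
Now $u_p-u_p^2/2\le\min(1/2,\ |\theta|\log p/\log Q)$. The primes up to $Q^{1/(1+|\theta|)}$ contribute $O(1)$ to the exponent, and the remaining primes contribute at most $\frac12\log(1+|\theta|)+O(1)$. Since $\psi_{g_\varepsilon}(0)=0$,
$$\|\psi_{g_\varepsilon}\|_1\ll N\int|\gamma(\theta)|(1+|\theta|)^{1/2}d\theta\ll\varepsilon^{-1/2}N .\qquad∎$$

### A.4 Proof of Lemma A.2

Write $\mathcal Mf$ for the mean of a periodic function $f$ over a full period. Put $\kappa=\sum_{z<p\le z^2}1/(p-1)$. This tends to $\log2$ as $z\to\infty$, so (3) gives $1/2\le\kappa\le1$.

**Step 1: The two stages are nearly independent.** Let $f(s)$ be a product of at most $2J$ factors $\rho(2^js+b)$, and let $f'(s)$ be a product of at most $J$ factors $\eta(2^js+b)$. The integers $b$ are arbitrary and may vary between factors.

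Expand $f$ into at most $y^{2J}$ terms. Each is bounded by $4^J$ and has a period of at most $2y^{2J}$ with no prime factor above $y$. Expand $f'$ into at most $z^{2J}$ terms. Each is bounded by $1$ and has a period of at most $z^{2J}$ whose prime factors all exceed $z$.

For a product of one term of each kind, the mean factors by the Chinese remainder theorem. Its average over an interval of length $X$ differs from its mean by $O(4^Jy^{2J}z^{2J}/X)$. Since $y^{4J}=z$ and $2^h=z^{6J}$, summing over all pairs of terms gives
$$\mathbb E_{0\le s<X}\,f(s)f'(s)=\mathcal Mf\cdot\mathcal Mf'+O(4^J/z)\qquad(X\ge2^h). \tag{5}$$

**Step 2: Parts 1 and 2.** On primes $p>z^2$ we have $\omega_a(p)=(2G)^a\kappa$. The smaller primes cause an error $O(z^2y^2)=O(\sqrt N)$. This gives Part 1.

The $\xi_q$ are orthogonal over a period, so $\mathcal M\rho^2=2G$ and $\mathcal M\eta^2=\kappa$. By (5), both $\|\rho\|_2^2$ and $\|\omega_1\|_2^2$ are at most $3GN$. Cauchy–Schwarz then gives $\|\omega_2\|_1\le\|\rho\|_2\|\omega_1\|_2\le3GN$.

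**Step 3: Autocorrelations of $\eta$.** For a prime $p>z$ and a nonempty set $E\subseteq\{1,\dots,J\}$, let
$$M_p(E)=\mathcal M\prod_{i\in E}\xi_p(2^js+b_i).$$
Note that $2^j$ is invertible modulo $p$. If the $b_i$ are distinct modulo $p$ and $\ell=|E|$, then
$$M_p(E)=\frac{1-\ell/p}{(p-1)^\ell}-\frac{\ell/p}{(p-1)^{\ell-1}}=\frac{1-\ell}{(p-1)^\ell},$$
so $|M_p(E)|\le(p-1)^{-2}$. At most $J^2n/2$ primes divide one of the differences $b_i-b_{i'}$ with $i\ne i'$. For those primes, $|M_p(E)|\le\mathcal M|\xi_p|=2/p$. Therefore
$$\sum_{z<p\le z^2}|M_p(E)|\le2J^2n/z\le1 .$$

Expand $\prod_i\eta(2^js+b_i)$ as a sum over $J$-tuples of primes, and group the indices that carry the same prime. The mean of each term is the product of the $M_p(E)$ over these groups. There are at most $J^J$ partitions of the indices, so
$$\Big|\mathcal M\prod_i\eta(2^js+b_i)\Big|\le2J^{J+2}n/z .$$

The product of the factors $\rho$ in Part 3 has absolute value at most $(2y)^{2J}=4^J\sqrt z$. By (5), the average in Part 3 is $O(4^JJ^{J+2}n/\sqrt z)$. By (3), this is at most $z^{-1/4}$. ∎

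### A.5 Proof of Lemma A.3

Take $k+1$ disjoint windows of $h$ consecutive bit positions. For each $i$, at most one window contains more than half of $I_i$. Hence some window $\{j,\dots,j+h-1\}$ contains at most half of every $I_i$. Remove this window from $I_i$ to obtain $I_i'$. Then $|I_i'|\ge m/2$, and the window lies in $I_0'$.

Suppose first that $x_i^0\ne x_i^1$ for all $i$. The $J$ sums $\sum_ix_i^{v_i}$ are then distinct, because the sets $I_i'$ are disjoint. Fix the bits of $u$ outside the window and average over those inside it. Lemma A.2(3) bounds the result by $z^{-1/4}$.

The event $x_i^0=x_i^1$ has probability at most $2^{-m/2}$. Conditionally on this event, and with $u$ uniform, each of the $J$ arguments of $\omega_a$ is uniform on $[0,N)$. Hölder's inequality and a union bound over $i$ give the stated bound on $\beta$.

For $1\le t<N$ we have $|\eta(t)|\le n$ and
$$|\rho(t)|\le2\prod_{2<p\le y}(1+|\xi_p(t)|)\ll n\,\tau(t),$$
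where $\tau$ is the divisor function. Also $\omega_a(0)=0$.

If $k=2$, the standard bound $\sum_{t<N}\tau(t)^8\ll Nn^{255}$ gives $\mathbb E|\omega_a|^4\le n^C$. Moreover $z^{-1/4}=2^{-h/96}\ll2^{-m/144}$, since $m\le n/2$. This proves the first part of (4).

If $m\ge n/(2k)$, then $2^{-m/2}\le2^{-h/4}\le z^{-6}$. By (3), $|\omega_a|^J\le(4n)^J\sqrt z\le z$ and $k\le z$. This proves the second part. ∎

## B Proof of Theorem 4.1

Let $P_r$ be the series whose Page matrix is the singular value decomposition of $\mathbf Z_I(P)$ truncated to its top $\lfloor r\rfloor$ terms. Then
$$\|P_r\|_2^2=W_I(r)\pi(N),\qquad\|P-P_r\|_2^2=(1-W_I(r))\pi(N).$$

We use the following calculation twice. Let $g$ be as in Proposition 2.1, and suppose that $V\ge0$ satisfies
$$\sqrt{V\pi(N)}\,\|\psi_g\|_2\ge(2G-C)\pi(N),\qquad G=G(g).$$
By Proposition 2.1(2), and since $G\ll n$,
$$V\ge\frac{(2G-2C)\pi(N)}{N+2\sqrt N}\ge\frac{2G}{\log N}-O(1/n). \tag{6}$$
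The first inequality is trivial if $2G\le C$. Otherwise it follows from $(2G-C)^2\ge2G(2G-2C)$.

**Lower bound on $W_I$.** Take $g=\mathbf 1_{[1,\sqrt r]}$. Then $\mathbf Z_I(\psi_g)$ has rank at most $r$, so von Neumann's trace inequality gives
$$\langle P,\psi_g\rangle\le\|P_r\|_2\|\psi_g\|_2 .$$
By Proposition 2.1(1), we may apply (6) with $V=W_I(r)$. By (2), $2G=\frac12\log r+O(1)$. This proves the lower bound.

**Upper bound on $W_I$.** Put $Q=2^{m/2}$ and $Q_1=n^2\sqrt r$. If $Q_1>Q$, then $m-\lg r<4\lg n$ and the claim is trivial. Otherwise take $g=\mathbf 1_{[Q_1,Q]}$. By Proposition 2.1(4),
$$|\langle P_r,\psi_g\rangle|\le\|\mathbf Z_I(P_r)\|_{\rm tr}\,\|\mathbf Z_I(\psi_g)\|_{\rm op}\le\sqrt{r\pi(N)}\cdot\frac{4\sqrt N}{n\sqrt r}\ll\pi(N).$$
Hence $\langle P-P_r,\psi_g\rangle\ge(2G-C)\pi(N)$. By Cauchy–Schwarz, (6) applies with $V=1-W_I(r)$. Since $2G=\log(Q/Q_1)+O(1)$, we obtain
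$$1-W_I(r)\ge\frac{m-\lg r}{2n}-O\Big(\frac{\log n}n\Big).$$

**Entropy.** By Lemma F.5,
$$\mathsf{Ent}(I)=\int_0^m\big(1-W_I(2^x)\big)\,dx+O(\log n).$$
Up to $O(\log n/n)$, the integrand lies between $(m-x)/(2n)$ and $1-x/(2n)$. Integrating proves the theorem. ∎

## C Proof of Theorem 4.2

Let $C_1$ be a large constant. The claim is trivial for $m<2C_1$. For larger $m$ we may assume $\varepsilon\ge C_1/m$, since raising $\varepsilon$ to this value weakens the hypothesis and changes the conclusion by $O(1)$.

Let $Q=2^{m/2}$ and $\psi=\psi_{g_\varepsilon}$. The window $g_\varepsilon$ has total variation $2$, so (2) and partial summation give
$$2G(g_\varepsilon)=\frac\varepsilon2\log Q+O(1)\asymp\varepsilon m .$$
By Proposition 2.1(1), $\langle P,\psi\rangle\gg\varepsilon mN/n$.

Suppose $\|A-P\|_\infty\le\delta$. Lemma A.1 gives
$$|\langle A-P,\psi\rangle|\ll\delta\varepsilon^{-1/2}N\le c\,\varepsilon mN/n .$$
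For small enough $c$, it follows that $\langle A,\psi\rangle\gg N/n$. Proposition 2.1(4) with $Q_1=Q^{1-\varepsilon}$ now yields
$$\|\mathbf Z_I(A)\|_{\rm tr}\ge\frac{\langle A,\psi\rangle}{\|\mathbf Z_I(\psi)\|_{\rm op}}\gg\frac{2^{(1-\varepsilon)m/2}\sqrt N}{n^2}. \tag{7}$$

If $\mathbf Z_I(A)$ has rank $r$, the left side of (7) is at most $\sqrt r\,\|A\|_2\le2\sqrt{rN}$. This proves the rank bound. The acceptance probability of a protocol with error $\delta$ is such a series $A$, so (7) and Lemma F.3 prove the two communication bounds. ∎

## D Proofs of Theorems 4.3 and 4.4

If (3) fails, then $n\ll k4^k(k+\log n)$ and the lower bounds are trivial. So assume (3).

Recall that $G\asymp n/(k4^k)$. By Lemma A.2(1) and A.2(2), there is a threshold $\delta_k=c/(k4^k)$ such that
$$\|A-P\|_\infty\le\delta_k\quad\Longrightarrow\quad\langle A,\omega_2\rangle\ge\tfrac43G^2\pi(N)-3\delta_kGN\ge N/n. \tag{8}$$
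Taking the majority of $O(k)$ independent runs reduces error $1/3$ to $\delta_k$.

In the setting of Lemma A.3, let $f_1,\dots,f_k$ be series bounded by $1$, with $f_i$ independent of the bits in $I_i$. Applying Lemma F.4 for each $u$, and then Jensen's inequality, gives
$$|\langle f_1\cdots f_k,\ \omega_a\rangle|\le\beta^{1/J}N. \tag{9}$$

### D.1 Proof of Theorem 4.3

The upper bounds are immediate. Also $\mathsf Q^*_{1/3}\le\mathsf R_{1/3}$, because entanglement supplies shared randomness.

Apply Lemma A.3 with $k=2$, $I_1=I$ and $I_2=I^c$. For a series $f$, let $f_u$ be the submatrix $[f(u+x_1+x_2)]$ of $\mathbf Z_I(f)$, indexed by $x_i\in D(I_i')$. Let $M$ be its number of entries, so that there are $N/M$ values of $u$. The fourth powers of the singular values of $(\omega_a)_u$ sum to $M^2B(u)$. Hence
$$\|(\omega_a)_u\|_{\rm op}\le\sqrt M\,B(u)^{1/4}. \tag{10}$$
Let $\Delta=n^C2^{-m/600}$ be the bound on $\beta^{1/4}$ in (4).

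**Communication.** Let $A$ be the acceptance probability of an $\ell$-qubit protocol with error $\delta_2$. Fixing $u$ restricts the inputs of the protocol, so Lemma F.3 gives $\|A_u\|_{\rm tr}\ll2^\ell\sqrt M$. By (8), (10) and Jensen's inequality,
$$\frac Nn\le\sum_u\|A_u\|_{\rm tr}\,\|(\omega_2)_u\|_{\rm op}\ll2^\ell\Delta N .$$
Thus $\ell\ge m/600-O(\log n)$. Since $\delta_2$ is an absolute constant, the bound at error $1/3$ follows.

**Entropy.** Put $r=(n\Delta)^{-2}$. If $r<1$, then $m\ll\log n$ and the claim is trivial. Otherwise define $P_r$ as in Appendix B. Every submatrix $(P_r)_u$ has rank at most $r$. By (10), Cauchy–Schwarz and Jensen's inequality,
$$|\langle P_r,\omega_1\rangle|\le\sum_u\sqrt r\,\|(P_r)_u\|_F\,\sqrt M\,B(u)^{1/4}\le\Delta\sqrt{r\pi(N)N}\le\frac{G\pi(N)}3 .$$
Lemma A.2(1) now gives $\langle P-P_r,\omega_1\rangle\ge G\pi(N)/3$. By Cauchy–Schwarz and Lemma A.2(2),
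$$1-W_I(r)\ge\frac{G\pi(N)}{27N}\gg1 .$$
Since $\lambda_i\le1/i$, we conclude that
$$\mathsf{Ent}(I)\ge(1-W_I(r))\lg r\ge cm-C\log n .\qquad∎$$

### D.2 Proof of Theorem 4.4

The output of a deterministic $\ell$-bit protocol is a sum of at most $2^\ell$ products $f_1\cdots f_k$ as in (9), one for each accepting transcript. The acceptance probability $A$ of a randomized protocol is an average of such outputs. If the error is at most $\delta_k$, then (4), (8) and (9) give
$$1/n\le2^\ell\,(2z^{-1/4})^{1/J}.$$
Hence $\ell\ge h/(24J^2)-O(\log n)$. Dividing by the $O(k)$ repetitions used to reduce the error proves the theorem. ∎

## E Proof of Theorem 4.5

We use the construction of Section 3 with $k=2$. Reduce the error to $\delta_2/2$ by a constant number of repetitions, and begin the program by reading every word once. The space is now $O(S)$. The time is at most $Kd$ for an integer $K$ with $1\le K\ll1+T/d$.

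Suppose, for a contradiction, that
$$K\le c_0\min\{w,\lg(n/S)\}$$
for a small constant $c_0$. Then $n$ is large, so (3) holds. Put
$$r=\lceil128K^24^K/\delta_2\rceil,\qquad d'=\lceil4^{-K-1}d\rceil .$$
We have $r\le2^{O(K)}\le n/S\le d$. Divide time into $r$ segments of at most $2Kd/r$ steps each, letting a computation remain at a sink once it arrives there. Colour the segments red or blue, independently and uniformly.

**Step 1: Many words are read in only one colour.** Fix an input and a deterministic program. At least $d/2$ words are read in at most $2K$ segments. Let $X$ count those among them that are read only in red segments. Then $\mathbb EX\ge4^{-K}d/2$.

Each of these words shares a segment with at most $4K^2d/r$ words, and words that share no segment contribute independently. Hence $\operatorname{Var}X\le(4K^2d/r)\,\mathbb EX$. Chebyshev's inequality gives
$$\Pr[X<d']\le32K^24^K/r\le\delta_2/4 .$$
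The same holds for blue.

Let $F(t)=1$ if the program accepts $t$, at least $d'$ words are read only in red segments, and at least $d'$ words are read only in blue segments. Otherwise let $F(t)=0$. The expectation of $F$ over the program and the colouring is within $\delta_2$ of $P$ at every input. By (8), we can fix a program and a colouring for which $\langle F,\omega_2\rangle\ge N/n$.

**Step 2: Decomposition into products.** Fix a list of nodes at the segment boundaries that starts at the source and ends at an accepting sink. Fix also disjoint sets $U_1,U_2$ of $d'$ word positions each.

Run every blue segment on input $t$, starting from its listed node. Let $f_1(t)=1$ if each of these runs ends at the next listed node and $U_1$ consists of the first $d'$ positions that none of them reads. Otherwise let $f_1(t)=0$. Define $f_2$ in the same way from the red segments and $U_2$.

If $f_1(t)=1$, changing the words in $U_1$ changes no blue run. So $f_1$ is independent of those words. Likewise $f_2$ is independent of the words in $U_2$.

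Every word is read in some segment, so the positions unread in blue and the positions unread in red are disjoint. It follows that $F$ is the sum of $f_1f_2$ over all choices of the list, $U_1$ and $U_2$. The number of choices is at most
$$2^{O(Sr)}\binom d{d'}^2\le2^{O(Sr+Kd')}.$$

**Step 3: Conclusion.** Apply (4) and (9) with $m=wd'$ to each product. This gives
$$\frac1n\le2^{O(Sr+Kd')}\,n^C\,2^{-wd'/600}.$$
Since $K\le c_0w$ and $S\ge\lg n$, we obtain $wd'\ll Sr$. As $wd'\ge4^{-K-1}n$, it follows that $n/S\le2^{O(K)}$. For small enough $c_0$, this contradicts $K\le c_0\lg(n/S)$. ∎

## F Helper Lemmas

**Lemma F.1 (Large sieve [20]).** *Let the points $\alpha$ be $Q^{-2}$-separated modulo one, and let $x$ range over $M$ consecutive integers. Then the matrix $[e(\alpha x)]$ has squared operator norm at most $M+Q^2$.*

**Lemma F.2 ([25, Theorem III.3.5], with Mertens' formula).** *If $f$ is multiplicative and $0\le f\le4$ on prime powers, then*
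$$\sum_{1\le t\le N}f(t)\ll N\exp\Big(\sum_{p\le N}\frac{f(p)-1}p\Big).$$

**Lemma F.3 (Trace norm of a protocol [17]).** *Let $\mathbf A$ be the matrix of acceptance probabilities of a two-party protocol, and let $M$ be its number of entries. If the protocol uses $\ell$ bits and shared randomness, then $\|\mathbf A\|_{\rm tr}\le2^{\ell/2}\sqrt M$. If it uses $\ell$ qubits and shared entanglement, then $\|\mathbf A\|_{\rm tr}\ll2^\ell\sqrt M$.*

In the first case, $\mathbf A$ is an average of $0/1$ matrices of rank at most $2^\ell$. The second case is the Linial–Shraibman bound $\gamma_2(\mathbf A)\ll2^\ell$ for the factorization norm, combined with $\|\mathbf A\|_{\rm tr}\le\gamma_2(\mathbf A)\sqrt M$.

**Lemma F.4 (Iterated Cauchy–Schwarz [4]; [14, Appendix B]).** *Let $\Phi,f_1,\dots,f_k$ be real functions on a product of $k$ finite sets. Suppose that $|f_i|\le1$ and that $f_i$ is independent of the $i$-th coordinate. Then*
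$$\big|\mathbb E\,\Phi f_1\cdots f_k\big|^{2^k}\le\mathbb E_{x^0,x^1}\prod_{v\in\{0,1\}^k}\Phi(x_1^{v_1},\dots,x_k^{v_k}).$$
*In particular, the right side is nonnegative.*

**Lemma F.5.** *Let $\lambda_1\ge\dots\ge\lambda_{2^m}$ be a probability vector, and let $W(r)=\sum_{i\le r}\lambda_i$. Then*
$$0\le-\sum_i\lambda_i\lg\lambda_i-\int_0^m\big(1-W(2^x)\big)\,dx\le\lg(m+1).$$

*Proof.* The integral equals $\sum_i\lambda_i\lg i$. The left inequality follows from $\lambda_i\le1/i$. For the right one, apply Gibbs' inequality against the probability vector proportional to $1/i$, and use $\sum_{i\le2^m}1/i\le m+1$. ∎
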